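\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,linkcolor=blue]{hyperref}

\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\bary}{bar}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\Vert #1\Vert}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rmk}[thm]{Remark}
\numberwithin{equation}{section}

\title{Exposed points of a closed convex set of probability measures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine when Straszewicz' Theorem, the density of the exposed points in the extreme points, holds for all weakly closed convex sets of tight probability measures on a separable metric space $X$. With bounded continuous exposing functions, it holds if and only if the space of these measures is hereditarily Baire. For a Borel subset $X$ of a Polish space this means that $X$ is itself Polish. When the condition fails, there is a weakly closed, completely metrizable convex set of probability measures on which the expectation of no nonconstant bounded continuous function attains its supremum. With bounded upper semicontinuous exposing functions, the theorem holds on every separable metric space. Finally, on every Borel subset of a Polish space, continuous functions suffice for the Prokhorov and Monge-Wasserstein balls of positive radius about an arbitrary measure.
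\end{abstract}

\section{Introduction}

Owhadi and Scovel \cite{OS} proved that, on a Borel subset of a Polish space, every extreme point of a Kantorovich or Prokhorov ball about an $n$-point measure has at most $n+2$ atoms. Their predecessor Wozabal \cite{Wozabal} worked on a compact space. He first treated the exposed points, that is, the unique solutions of worst case expectation problems, and then reached the extreme points through Choquet's version \cite{Choquet} of Straszewicz' Theorem \cite{Straszewicz}. Having no compactness, Owhadi and Scovel used instead Winkler's theorem \cite{Winkler} that a nonempty weakly closed convex set of tight probability measures has an extreme point. They remarked that Straszewicz' Theorem might extend to all such sets as well. The point at issue is whether the extreme points of an ambiguity set are accounted for by worst case problems which actually have solutions. Later work lowered the number of atoms of a worst case measure to $n+1$ \cite{GK,YKW} and refined the description of extreme points under moment constraints \cite{Pinelis,HKW}.

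Here we settle the question of Owhadi and Scovel for all separable metric spaces. In their setting, a Borel subset $X$ of a Polish space, the answer is a dichotomy. If $X$ is Polish, then on each nonempty closed convex set a generic bounded continuous function has a unique maximizing measure, and these maximizers are dense in the extreme points. If $X$ is not Polish, then there is a nonempty closed convex set on which \emph{only the constants} among the bounded continuous functions have a maximizing measure. This set can be taken completely metrizable, so completeness of the convex set is no substitute for its compactness. For a general separable metric space the dividing line is not completeness of $X$, but the validity of Baire's Theorem in every closed set of tight probability measures. We also find two statements that need no completeness assumption. Straszewicz' Theorem always holds if upper semicontinuous exposing functions are allowed, and on Borel sets it holds with continuous ones for the balls of \cite{OS}, about any center.

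The closest earlier results come from Banach space theory. Klee \cite{Klee} extended Straszewicz' Theorem to compact convex sets in normed spaces, and Bishop and Phelps \cite{BP} showed that the functionals attaining their supremum on a bounded closed convex subset of a Banach space are dense. For sets with the Radon-Nikodym property one has the variational principle of Bourgain \cite{Bourgain} and Stegall \cite{Stegall}; see also Ghoussoub and Maurey \cite{GM}. Recently Bertucci \cite{Bertucci} established that property for bounded subsets of the Wasserstein spaces over $\R^d$, and deduced Stegall's principle and the generation of bounded closed convex sets by their strongly exposed points. The Polish half of our dichotomy belongs to this circle of ideas, and we do not regard it as new in substance. Our contribution is what happens without completeness. Convex sets without support points are known in incomplete normed spaces \cite{Klee,BT,Fonf}, but these results do not place such a set among the probability measures. Indeed, the signed measures on $[0,1]$ are incomplete in the bounded Lipschitz norm, while every closed set of probability measures on $[0,1]$ is compact. In form, the dichotomy resembles the theorem of Preiss \cite{Preiss} that Prokhorov's compactness criterion singles out the Polish spaces among the Borel sets.

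Both halves of the proof use a tree with infinitely many children at each node. For the positive half we perturb the objective by a small peak about a compact set, and let the children correspond to narrower and narrower peaks. Along each branch the maximizing sequences converge to a measure on a compactification of $X$, and we need one branch for which this limit is tight on $X$. Multiplying each limit by the product of the peaks along its branch leaves its null sets unchanged, but makes all limits across siblings tight. A category argument in the manner of Hurewicz then produces the branch. For the negative half we arrange that every node is improved upon by one of its children. The $k$-th child also deposits a little mass at the $k$-th term of a sequence which leaves $X$. This costs less than the improvement gains, and it prevents limits across siblings from being tight. The failure of Baire's Theorem does the same for limits along branches, so that no maximizer appears when the set is closed.

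Section \ref{sec_main} states the results, of which the principal one is Theorem \ref{thm_main}. Section \ref{sec_construction} describes the sets without support points and Section \ref{sec_balls} treats balls. General lemmas are collected in Section \ref{sec_appendix}, and the remaining proofs are in Section \ref{sec_proofs}.

\section{Main Results}\label{sec_main}

Throughout, $X$ is nonempty and is either a separable metric space or a completely regular Suslin space, that is, a completely regular Hausdorff continuous image of a Polish space. We write $\M(X)$ for the tight (Radon) Borel probability measures on $X$, with the weak topology, and $\mu(f):=\int f\,d\mu$. On a Suslin space, in particular on a Borel subset of a Polish space, every Borel probability measure is tight. The bounded continuous functions $C_b(X)$ and the bounded upper semicontinuous functions $U_b(X)$ carry the uniform distance $\norm{f-g}$. ``Polish'' refers to the topology, so a subset of a Polish space is Polish exactly when it is a $G_\delta$. A space is \emph{hereditarily Baire} if each of its closed subsets is a Baire space.

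An \emph{objective} is an upper semicontinuous function $F:\M(X)\to[-\infty,\infty)$ which is bounded above and not identically $-\infty$. We say that $f\in U_b(X)$ is \emph{well posed for} $F$ if every maximizing sequence of the problem
\begin{equation}\label{def_V}
V(f):=\sup_{\mu\in\M(X)}\bigl(F(\mu)+\mu(f)\bigr)
\end{equation}
converges in $\M(X)$. Interlacing two such sequences shows that they have the same limit, and by upper semicontinuity this limit is the unique maximizer.

A nonempty closed convex set $C\subset\M(X)$ is identified with the objective equal to $0$ on $C$ and $-\infty$ elsewhere. We say that $f$ \emph{attains its supremum on} $C$ if $\mu\mapsto\mu(f)$ does. A unique maximizer is said to be \emph{exposed} by $f$, and \emph{strongly exposed} if $f$ is well posed for $C$. It then belongs to the set $\ext(C)$ of extreme points. For $\mathcal H=C_b(X)$ or $U_b(X)$, we say that $C$ has the \emph{Straszewicz property for} $\mathcal H$ if the points strongly exposed by members of $\mathcal H$ are dense in $\ext(C)$ and their closed convex hull is $C$.

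\begin{thm}\label{thm_main}
Let $X$ be a separable metric space with at least two points. The following are equivalent.
\begin{enumerate}
\item[(a)] $\M(X)$ is hereditarily Baire.
\item[(b)] For every objective, the well posed continuous functions are dense in $C_b(X)$.
\item[(c)] Every nonempty closed convex subset of $\M(X)$ has the Straszewicz property for $C_b(X)$.
\item[(d)] Every nonempty closed convex subset of $\M(X)$ has a point exposed by some $f\in C_b(X)$.
\item[(e)] On every nonempty closed convex subset of $\M(X)$, some nonconstant $f\in C_b(X)$ attains its supremum.
\end{enumerate}
If $X$ is a Borel subset of a Polish space, these conditions hold if and only if $X$ is Polish, and then the dense set in (b) is a $G_\delta$.
\end{thm}

Krupski \cite[Cor.~3.6, Thm.~5.1]{Krupski} has shown, with no additional set theoretic axioms, that some non-Polish subsets of $[0,1]$ satisfy (a). So (a) cannot be replaced by completeness in general. The implication from (e) to (a) comes from the following stronger statement, which does not require $X$ to be metrizable.

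\begin{thm}\label{thm_supportless}
Let $X$ be a separable metric space or a completely regular Suslin space, and suppose that $\M(X)$ is not hereditarily Baire. Then there is a nonempty closed convex set $C\subset\M(X)$, Polish in the weak topology, on which no nonconstant $f\in C_b(X)$ attains its supremum.
\end{thm}

The Dirac masses form a closed copy of $X$ in $\M(X)$, so the hypothesis holds whenever $X$ is meager in itself. Examples are the rationals, the Lipschitz functions on $[0,1]$ with the uniform metric, the Sobolev space $H^1(0,1)$ with the $L^2$ metric, and $\ell^2$ with its weak topology.

Exposed points reappear as soon as semicontinuous functions are admitted. This class is natural in uncertainty quantification \cite{OUQ}, where one often maximizes the probability of a closed event.

\begin{thm}\label{thm_usc}
Let $X$ be a separable metric space or a completely regular Suslin space. For every objective, the well posed functions are dense in $U_b(X)$. Every nonempty closed convex subset of $\M(X)$ has the Straszewicz property for $U_b(X)$.
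\end{thm}

This strengthens Winkler's theorem in the form \cite[Thm.~2.2]{OS}, and its proof uses no integral representation. In particular, the set of Theorem \ref{thm_supportless} is the closed convex hull of its extreme points, although none of them is exposed by a continuous function.

Our last result is that the pathology never occurs for a ball. Let $X$ be a Borel subset of a Polish metric space with metric $d$, and let $P_1,P_2:\M(X\times X)\to\M(X)$ be the marginal maps. For a cost $c$, a center $\mu_0\in\M(X)$ and a radius $\epsilon$, put
\begin{equation}\label{def_ball}
B^c_\epsilon(\mu_0):=\bigl\{P_2\pi:\ \pi\in\M(X\times X),\ P_1\pi=\mu_0,\ \pi(c)\le\epsilon\bigr\}.
\end{equation}
By the theorems of Strassen and Kantorovich-Rubinstein \cite[Thms.~11.6.2, 11.8.2]{Dudley}, this is the Prokhorov ball when $c=\one_{d>\epsilon}$, and the Kantorovich ball when $c=d$ and $\mu_0$ has a finite first moment.

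\begin{thm}\label{thm_balls}
Let $X$ be a Borel subset of a Polish space, let $c:X\times X\to[0,\infty)$ be lower semicontinuous and zero on the diagonal, and let $\mu_0\in\M(X)$ and $\epsilon>0$. Then $B^c_\epsilon(\mu_0)$ is closed and convex, the continuous functions well posed for it are dense in $C_b(X)$, and it has the Straszewicz property for $C_b(X)$.
\end{thm}

\begin{rmk}
For nonmetrizable Suslin spaces we prove Theorems \ref{thm_supportless} and \ref{thm_usc} only. We do not know whether (a) implies (b) there.
\end{rmk}

\section{Construction of sets without support points}\label{sec_construction}

We now describe the set of Theorem \ref{thm_supportless}. Fix a compactification $K$ of $X$. If $X$ is metric we take $K$ metrizable, with metric $r$; otherwise we take $K=\beta X$. As recalled in Section \ref{sec_compactification}, $\M(X)$ is a subspace of the compact space $\M(K)$. A bar over a set of measures denotes its closure in $\M(K)$.

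A \emph{node} is a finite, possibly empty, sequence $s=(s_1,\dots,s_n)$ in $\N=\{1,2,\dots\}$, and $|s|:=n$. Appending $k$ to $s$ gives the node $sk$, and $T_s$ is the set of nodes which extend $s$, including $s$. A \emph{branch} is an element $\sigma\in\N^{\N}$, with initial segments $\sigma|n$, and $[s]$ is the set of branches which extend $s$. The failure of Baire's Theorem enters only through the following lemma.

\begin{lem}\label{lem_tree}
Suppose that $\M(X)$ is not hereditarily Baire. Then $X$ contains a sequence $(x_k)$ with no cluster point in $X$, and there are measures $z_s\in\M(X)$, indexed by the nodes, such that
\begin{enumerate}
\item[(i)] each $z_s$ lies in the closure of $\{z_{sk}:k\in\N\}$;
\item[(ii)] for each branch $\sigma$, the set $\bigcap_n\overline{\{z_t:t\in T_{\sigma|n}\}}$ does not meet $\M(X)$.
\end{enumerate}
\end{lem}

\subsection{Defeating an open set of functions}

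Fix $a,a'\in X$. For a node $s$ of length $n$ define
\begin{equation}\label{def_gamma}
\rho_s:=\sum_{m=1}^{n}2^{-m}\Bigl(\tfrac34\delta_a+\tfrac14\delta_{x_{s_m}}\Bigr)+2^{-n}\delta_{a'},
\qquad
\gamma_s:=\tfrac12(z_s+\rho_s),
\end{equation}
and let $\Gamma(a,a')\subset\M(X)$ be the set of all $\gamma_s$. In passing from $\rho_s$ to $\rho_{sk}$, half of the last term is moved, three quarters of it to $a$ and one quarter to $x_k$. Write $\osc f:=\sup f-\inf f$.

\begin{lem}\label{lem_gamma}
The set $\Gamma(a,a')$ is closed and discrete in $\M(X)$. If $f\in C_b(X)$ satisfies
\begin{equation}\label{eq_direction}
f(a)-f(a')>\tfrac12\osc f,
\end{equation}
then for every node $s$ there is a $k$ with $\gamma_{sk}(f)>\gamma_s(f)$.
\end{lem}

\subsection{Defeating all functions}

Let $(a_j,a_j')_{j\in\N}$ enumerate the pairs from a countable dense subset of $X$, and put $\Gamma_j:=\Gamma(a_j,a_j')$. Every nonconstant $f\in C_b(X)$ satisfies \eqref{eq_direction} for one of these pairs. We will show that
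\begin{equation}\label{def_C}
C:=\Bigl\{\sum_{j\ge1}2^{-j}\sum_{\gamma\in\Gamma_j}p_j(\{\gamma\})\,\gamma:\ p_j\in\M(\Gamma_j),\ j\in\N\Bigr\}
\end{equation}
has the properties asserted in Theorem \ref{thm_supportless}. An arbitrarily small contamination by this set removes all worst case measures from any ambiguity set.

\begin{cor}\label{cor_contamination}
In the situation of Theorem \ref{thm_supportless}, let $C'\subset\M(X)$ be nonempty, closed and convex, and let $0<t<1$. Then $(1-t)C'+tC$ is closed and convex, and no nonconstant $f\in C_b(X)$ attains its supremum on it.
\end{cor}

Taking $C'=\{\mu_0\}$, we see that on a non-Polish Borel set every Prokhorov ball of positive radius contains such a set, although by Theorem \ref{thm_balls} the ball itself is well behaved.

\section{Exposed points of a ball about an arbitrary measure}\label{sec_balls}

In this section $X$ is metric. We isolate a property which allows the semicontinuous perturbations of Theorem \ref{thm_usc} to be replaced by continuous ones. For $f\in C_b(X)$, $\tau>0$ and nonempty compact sets $A_1,\dots,A_n\subset X$, consider
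\begin{equation}\label{def_hk}
h:=f+\tau\sum_{i=1}^n\one_{A_i},
\qquad
h_k:=f+\tau\sum_{i=1}^n e^{-k\,r(\cdot,A_i)},
\end{equation}
so that $h_k\in C_b(X)$ and $h_k\downarrow h$. Call an objective \emph{regular} if $V(h_k)\to V(h)$ for all such data.

\begin{lem}\label{lem_regular}
Let $X$ be a separable metric space. For a regular objective, the well posed continuous functions are dense in $C_b(X)$.
\end{lem}

Balls are regular because their value function is computed one point at a time. The following duality formula is known \cite{BM,GK}. We include a proof to cover our costs and spaces.

\begin{lem}\label{lem_duality}
In the situation of Theorem \ref{thm_balls}, let $h$ be a bounded Borel function and put $h^\theta(x):=\sup_{y\in X}\bigl(h(y)-\theta c(x,y)\bigr)$ for $\theta\ge0$. Then $h^\theta$ is bounded and $\mu_0$-measurable, and
\[
\sup_{\nu\in B^c_\epsilon(\mu_0)}\nu(h)=\min_{\theta\ge0}\bigl(\theta\epsilon+\mu_0(h^\theta)\bigr).
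\]
\end{lem}

When $\mu_0$ is supported on at most $n$ points, \cite[Thm.~2.3]{OS} states that the extreme points of $B^c_\epsilon(\mu_0)$ are supported on at most $n+2$ points. Since exposed points are extreme, Theorem \ref{thm_balls} gives the following existence result. It requires no compactness of the ball, which can fail even for Polish $X$ \cite[Obs.~1]{YKW}.

\begin{cor}
In the situation of Theorem \ref{thm_balls}, let $\mu_0$ be supported on at most $n$ points. For a dense set of $f\in C_b(X)$, there is a unique maximizer of $\nu(f)$ over $B^c_\epsilon(\mu_0)$, it is supported on at most $n+2$ points, and every maximizing sequence converges to it. These maximizers are dense in the extreme points of the ball.
\end{cor}

\section{Appendix}\label{sec_appendix}

\subsection{Measures on a compactification}\label{sec_compactification}

We use some standard facts, for which see Bogachev \cite[Secs.~8.2, 8.6, 8.9]{Bogachev}. For a completely regular space $X$ and any compactification $K$, the space $\M(X)$ is identified with the set of measures in $\M(K)$ which are concentrated on a $\sigma$-compact subset of $X$. By the portmanteau theorem this identification is a homeomorphism. It follows from this description that
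\begin{equation}\label{eq_solid}
\lambda\in\M(K),\quad \mu\in\M(X),\quad \lambda\ll\mu\qquad\Longrightarrow\qquad\lambda\in\M(X),
\end{equation}
and that $\M(X)$ is stable under countable convex combinations. Uniformly tight sets are relatively compact in $\M(X)$, and $\mu\mapsto\mu(f)$ is upper semicontinuous for $f\in U_b(X)$.

Under our standing assumption, $X$ and $\M(X)$ are both separable metrizable or both Suslin. Hence they, and their squares, are hereditarily separable and hereditarily Lindel\"of. Consequently there is a sequence $(\varphi_i)$ in the unit ball of $C(K)$ which separates the points of $\M(X)$, and
\[
D(\mu,\nu):=\sum_{i\ge1}2^{-i}\,|\mu(\varphi_i)-\nu(\varphi_i)|
\]
is a continuous metric on $\M(X)$. When $X$ is metric we take $(\varphi_i)$ dense in that unit ball, so that $D$ metrizes $\M(K)$. Diameters refer to $D$ unless stated otherwise.

\subsection{Localization of near maximizers}

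Fix an objective $F$. For a bounded Borel function $f$ define $V(f)$ by \eqref{def_V}, and put
\[
G_f(\mu):=V(f)-F(\mu)-\mu(f)\in[0,\infty],
\qquad
S(f,\eta):=\{\mu\in\M(X):G_f(\mu)\le3\eta\}.
\]
The function $V$ is finite, convex and $1$-Lipschitz, and so
\begin{equation}\label{eq_gap}
G_f\le G_{f'}+2\norm{f-f'}.
\end{equation}
Call a sequence of pairs $(f_n,\eta_n)$ \emph{nested} if $\norm{f_{n+1}-f_n}\le\eta_n/2$ and $0<\eta_{n+1}\le\eta_n/2$. The functions $f_n$ then have a uniform limit $f$ with $\norm{f-f_n}\le\eta_n$. By \eqref{eq_gap},
\begin{equation}\label{eq_nested}
\text{for each $n$, every maximizing sequence for $f$ lies eventually in } S(f_n,\eta_n).
\end{equation}
For $t>0$ put
\[
\Lambda_t(f):=\sum_{i\ge1}2^{-i}\,\frac{V(f+t\varphi_i)+V(f-t\varphi_i)-2V(f)}{t}.
\]
Each quotient lies in $[0,2]$. The next lemma is the classical link between differentiability and small slices, which goes back to Mazur and \v{S}mulian.

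\begin{lem}\label{lem_small}
Let $f$ be a bounded Borel function.
\begin{enumerate}
\item[(i)] For all $t,\eta>0$ we have $\diam S(f,\eta)\le\Lambda_t(f)+6\eta/t$.
\item[(ii)] For all $\delta,\delta'>0$ there are $g\in C(K)$ and $t>0$ with $\norm{g}\le\delta'$ and $\Lambda_t(f+g)<\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
For $\mu,\nu\in S(f,\eta)$ we have
\[
V(f+t\varphi_i)\ge V(f)-3\eta+t\mu(\varphi_i),\qquad V(f-t\varphi_i)\ge V(f)-3\eta-t\nu(\varphi_i).
\]
Add these inequalities, do the same with $\mu$ and $\nu$ exchanged, and sum over $i$ with weights $2^{-i}$ to obtain (i).

For (ii), choose $m$ with $2^{1-m}<\delta/2$. The finite convex function $u\mapsto V(f+\sum_{i\le m}u_i\varphi_i)$ on $\R^m$ is differentiable at some $u$ with $\sum|u_i|\le\delta'$. Put $g:=\sum_{i\le m}u_i\varphi_i$. The first $m$ terms of $\Lambda_t(f+g)$ tend to zero as $t\downarrow0$, and the others sum to less than $\delta/2$.
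\end{proof}

In the following lemma it matters that the compact set is chosen before the peak $\psi$.

\begin{lem}\label{lem_localize}
Let $f$ be a bounded Borel function, $\eta>0$ and $0<\delta\le1$. There is a nonempty compact set $A\subset X$ with the following property. For every Borel function $\psi$ with $\one_A\le\psi\le1$ there are $g\in C(K)$ and $0<\eta'\le\eta/2$ such that $f':=f+\frac{\eta}{4}\psi+g$ satisfies
\[
\norm{f'-f}\le\eta/2,\qquad \diam S(f',\eta')\le\delta,\qquad \mu(\psi)\ge1-\delta\ \text{ for all }\mu\in S(f',\eta').
\]
\end{lem}

\begin{proof}
Put $\tau:=\eta/4$. Choose $\nu$ with $G_f(\nu)\le\tau\delta/4$, and a compact $A\subset X$ with $\nu(A)\ge1-\delta/4$. Given $\psi$, put $h:=f+\tau\psi$. Testing with $\nu$ gives $V(h)\ge V(f)+\tau-\tau\delta/2$. Since $F(\mu)+\mu(h)\le V(f)+\tau\mu(\psi)$, it follows that
\begin{equation}\label{eq_penalty}
\tau\bigl(1-\mu(\psi)\bigr)\le G_h(\mu)+\tau\delta/2,\qquad\mu\in\M(X).
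\end{equation}
By Lemma \ref{lem_small}(ii), choose $g$ and $t$ with $\norm g\le\tau\delta/8$ and $\Lambda_t(h+g)<\delta/2$, and let $\eta':=\min(\tau,t)\,\delta/12$. Then $\norm{f'-f}\le2\tau=\eta/2$, and Lemma \ref{lem_small}(i) gives the bound on the diameter. On $S(f',\eta')$ we have $G_h\le3\eta'+2\norm g\le\tau\delta/2$, so \eqref{eq_penalty} gives the last assertion.
\end{proof}

\subsection{From perturbations to exposed points}

\begin{lem}\label{lem_exposed}
Let $C\subset\M(X)$ be nonempty, closed and convex, and let $\mathcal H$ be $C_b(X)$ or $U_b(X)$. If the members of $\mathcal H$ which are well posed for $C$ are dense in $\mathcal H$, then $C$ has the Straszewicz property for $\mathcal H$.
\end{lem}

\begin{proof}
Let $E$ be the set of points strongly exposed by members of $\mathcal H$. Suppose that an open half-space $\{\lambda:\lambda(g)>\alpha\}$, with $g\in C(K)$, contains a point $\nu\in C$. Choose a well posed $f\in\mathcal H$ with $2\norm{f-g}<\nu(g)-\alpha$. Its maximizer $\mu$ satisfies $\mu(g)\ge\nu(g)-2\norm{f-g}>\alpha$. Thus every such half-space which meets $C$ meets $E$. By the Hahn-Banach Theorem, $C$ is the closed convex hull of $E$.

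Now let $e\in\ext(C)$. If $e=\frac12(\lambda+\lambda')$ with $\lambda,\lambda'\in\overline C$, then by \eqref{eq_solid} both belong to $\overline C\cap\M(X)=C$. So $e$ is extreme in the compact convex set $\overline C$. By Choquet's Lemma \cite[Prop.~25.13]{Choquet}, the open half-spaces containing an extreme point of a compact convex set cut out a neighborhood base at that point. Hence every neighborhood of $e$ meets $E$.
\end{proof}

\subsection{Branches in a hereditarily Baire space}

The following is a variant of the argument behind Hurewicz' Theorem; compare \cite[Sec.~21.F]{Kechris}.

\begin{lem}\label{lem_hurewicz}
Let $M$ be a compact metric space, $Z\subset M$ a hereditarily Baire subspace, and $z:\N^{\N}\to M$ a continuous map. Suppose that for each node $s$ the set
\[
L_s:=\bigcap_{m\ge1}\overline{\bigcup_{k\ge m}z([sk])}
\]
is contained in $Z$, the closures being taken in $M$. Then $z(\sigma)\in Z$ for some branch $\sigma$.
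\end{lem}

\begin{proof}
Each $L_s$ is a nonempty compact subset of $\overline{z([s])}$. A point of $\overline{z([s])}\setminus L_s$ lies in $\overline{z([sk])}$ for some $k$. Hence a point of $\overline{z(\N^{\N})}$ which lies in no $L_s$ belongs to $\bigcap_n\overline{z([\sigma|n])}=\{z(\sigma)\}$ for some branch $\sigma$.

Suppose that no $z(\sigma)$ lies in $Z$. Then $H:=\bigcup_sL_s=Z\cap\overline{z(\N^{\N})}$ is a nonempty closed subset of $Z$. Fix a node $s$ and an open set $O\subset M$ which meets $H$. Then $O$ contains some $z(\sigma)$, and $z(\sigma)\notin L_s$ because $L_s\subset Z$. By continuity, for large $n$,
\[
\emptyset\ne L_{\sigma|n}\subset\overline{z([\sigma|n])}\subset O\setminus L_s .
\]
So each of the countably many closed sets $L_s$ is nowhere dense in $H$. This contradicts the Baire property of $H$.
\end{proof}

\section{Proofs}\label{sec_proofs}

\subsection{Proof of Theorem \ref{thm_usc}}

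Let $f_1\in U_b(X)$ and $\eta_1>0$. Apply Lemma \ref{lem_localize} repeatedly, at step $n$ with $\delta=2^{-n}$ and $\psi=\one_A$. This gives a nested sequence $(f_n,\eta_n)$ with $f_n\in U_b(X)$, and compact sets $A_n\subset X$, such that $S(f_{n+1},\eta_{n+1})$ has diameter at most $2^{-n}$ and its members satisfy $\mu(A_n)\ge1-2^{-n}$. The limit $f$ belongs to $U_b(X)$, and $\norm{f-f_1}\le\eta_1$.

By \eqref{eq_nested}, a maximizing sequence for $f$ is Cauchy for $D$. It is also uniformly tight, since for each $n$ only finitely many of its terms, each of them tight, violate $\mu(A_n)\ge1-2^{-n}$. Its closure in $\M(X)$ is therefore compact, and so is metrized by $D$. Hence the sequence converges, and $f$ is well posed. The second assertion follows from Lemma \ref{lem_exposed}.

\subsection{Proof of Theorem \ref{thm_supportless}}

Let $\Gamma_j$ and $C$ be as in \eqref{def_C}. Clearly $C$ is a nonempty convex subset of $\M(X)$. For $p\in\M(\overline{\Gamma_j})$ let $\bary(p)\in\M(K)$ be the barycenter, defined by $\bary(p)(g)=\int\lambda(g)\,dp(\lambda)$ for $g\in C(K)$. The indicator of a compact set $A\subset K$ is the infimum of a decreasing net in $C(K)$. Since all the measures are Radon, it follows that $\bary(p)(A)=\int\lambda(A)\,dp(\lambda)$, and monotone convergence extends this to $\sigma$-compact sets. So if $\bary(p)$ is concentrated on a $\sigma$-compact subset of $X$, then so is $p$-almost every $\lambda$. By Lemma \ref{lem_gamma}, $\overline{\Gamma_j}\cap\M(X)$ is the countable set $\Gamma_j$. Therefore
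\begin{equation}\label{eq_bary}
\bary(p)\in\M(X)\quad\Longleftrightarrow\quad p(\Gamma_j)=1 ,
\end{equation}
and in that case $\bary(p)=\sum_{\gamma\in\Gamma_j}p(\{\gamma\})\gamma$.

Consider the compact space $Q:=\prod_j\M(\overline{\Gamma_j})$ and the continuous map
\[
\Phi:Q\to\M(K),\qquad\Phi(p):=\sum_j2^{-j}\bary(p_j).
\]
By \eqref{eq_solid} and \eqref{eq_bary}, $\Phi^{-1}(\M(X))$ equals $Q_0:=\prod_j\M(\Gamma_j)$. Hence $C=\Phi(Q_0)=\Phi(Q)\cap\M(X)$ is closed in $\M(X)$.

Each $\Gamma_j$ is countable and discrete, so $Q_0$ is Polish. The map $\Phi:Q_0\to C$ is the restriction of a continuous map between compact Hausdorff spaces to a full preimage. It is therefore perfect, that is, closed with compact fibers. Perfect surjections onto completely regular spaces preserve metrizability and \v{C}ech completeness \cite[Thms.~4.4.15, 3.9.10]{Engelking}, so $C$ is Polish.

Finally, suppose that a nonconstant $f\in C_b(X)$ attains its supremum on $C$ at $\Phi(p)$, with $p\in Q_0$. Choose $j$ such that $(a_j,a_j')$ satisfies \eqref{eq_direction}. Replacing $p_j$ by a Dirac mass gives another point of $C$, so
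\[
\sum_{\gamma\in\Gamma_j}p_j(\{\gamma\})\,\gamma(f)\ \ge\ \sup_{\gamma\in\Gamma_j}\gamma(f).
\]
Every atom of $p_j$ then maximizes $\gamma(f)$ over $\Gamma_j$, which contradicts Lemma \ref{lem_gamma}.

\subsection{Proof of Theorem \ref{thm_main}}

We first prove that (a) implies (b). Fix an objective, a function $f_\emptyset\in C_b(X)$ and $\eta_\emptyset>0$, and put $\delta_n:=2^{-n-2}$ for $n\ge0$, so that $\sum_n\delta_n=\frac12$. Suppose that $(f_s,\eta_s)$ has been defined for a node of length $n$. Lemma \ref{lem_localize}, with $\delta=\delta_n$, provides a compact set $A_s\subset X$. For each $k\in\N$, apply its conclusion to the strictly positive function
\[
\psi_{sk}:=e^{-k\,r(\cdot,A_s)}\in C(K).
\]
We obtain $f_{sk}\in C_b(X)$ and $\eta_{sk}>0$ such that $S_{sk}:=S(f_{sk},\eta_{sk})$ satisfies
\begin{equation}\label{eq_slices}
\diam\overline{S_{sk}}\le\delta_n,\qquad\lambda(1-\psi_{sk})\le\delta_n\quad\text{for all }\lambda\in\overline{S_{sk}}.
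\end{equation}

Along a branch $\sigma$ the sequence $(f_{\sigma|n},\eta_{\sigma|n})$ is nested. Its limit $f_\sigma\in C_b(X)$ satisfies $\norm{f_\sigma-f_\emptyset}\le\eta_\emptyset$. By \eqref{eq_nested} and \eqref{eq_slices}, every maximizing sequence for $f_\sigma$ converges in $\M(K)$ to the unique point $\lambda_\sigma$ of $\bigcap_{n\ge1}\overline{S_{\sigma|n}}$. The map $\sigma\mapsto\lambda_\sigma$ is continuous by \eqref{eq_slices}. It suffices to find a branch with $\lambda_\sigma\in\M(X)$, for then $f_\sigma$ is well posed.

Define functions on $K$ by
\[
\Psi_{\sigma,m}:=\prod_{n=1}^{m}\psi_{\sigma|n},\qquad\Psi_\sigma:=\lim_{m\to\infty}\Psi_{\sigma,m},
\]
with $\Psi_{\sigma,0}=1$. All factors lie in $(0,1]$, so \eqref{eq_slices} gives
\begin{equation}\label{eq_product}
0\le\lambda_\sigma(\Psi_{\sigma,m}-\Psi_\sigma)\le\sum_{n>m}\lambda_\sigma(1-\psi_{\sigma|n})\le2^{-m-1}.
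\end{equation}
The case $m=0$ shows that $\lambda_\sigma(\Psi_\sigma)\ge\frac12$. It also shows that $\sum_n(1-\psi_{\sigma|n})$ is finite $\lambda_\sigma$-almost everywhere. Since no factor vanishes, $\Psi_\sigma>0$ almost everywhere. Thus
\[
z(\sigma):=\frac{\Psi_\sigma\,\lambda_\sigma}{\lambda_\sigma(\Psi_\sigma)}\in\M(K)
\]
has the same null sets as $\lambda_\sigma$.

The map $z$ is continuous. Indeed, let $g\in C(K)$. The function $\Psi_{\sigma,m}\in C(K)$ depends only on $\sigma|m$, so $\sigma\mapsto\lambda_\sigma(g\Psi_{\sigma,m})$ is continuous. By \eqref{eq_product} these functions converge uniformly to $\sigma\mapsto\lambda_\sigma(g\Psi_\sigma)$.

If $\sigma\in[sk]$, then $\Psi_\sigma\le\psi_{sk}$, and therefore
\[
\int r(x,A_s)\,dz(\sigma)(x)\le2\sup_{u\ge0}ue^{-ku}\le\frac2k .
\]
Hence every measure in the set $L_s$ of Lemma \ref{lem_hurewicz} is concentrated on $A_s$, and so belongs to $\M(X)$. That lemma, with $M=\M(K)$ and $Z=\M(X)$, gives a branch with $z(\sigma)\in\M(X)$. By \eqref{eq_solid}, $\lambda_\sigma\in\M(X)$, which proves (b).

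Lemma \ref{lem_exposed} shows that (b) implies (c), and (c) plainly implies (d). A function exposing a point of $C$ is nonconstant unless $C$ is a singleton, and on a singleton every function attains its supremum. Since $X$ has two points, nonconstant functions exist, so (d) implies (e). Theorem \ref{thm_supportless} shows that (e) implies (a).

Now let $X$ be a Borel subset of a Polish space. If (a) holds, then $X$, being homeomorphic to a closed subset of $\M(X)$, is hereditarily Baire. By Hurewicz' Theorem \cite[Cor.~21.21]{Kechris}, a hereditarily Baire coanalytic subset of a Polish space is Polish. Conversely, if $X$ is Polish, then so is $\M(X)$ \cite[Thm.~17.23]{Kechris}, and (a) holds. In this case fix a complete metric on $\M(X)$ and an objective. Let $O_m$ be the set of $f\in C_b(X)$ for which some set $\{G_f\le\alpha\}$, $\alpha>0$, has diameter less than $1/m$ in that metric. By \eqref{eq_gap} each $O_m$ is open, and by completeness $\bigcap_mO_m$ is exactly the set of well posed continuous functions.

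\subsection{Proof of Theorem \ref{thm_balls}}

The ball is convex and contains $\mu_0$. Let $\pi_k$ be couplings as in \eqref{def_ball} with $P_2\pi_k\to\nu\in\M(X)$. A subsequence converges in $\M(K\times K)$ to some $\pi$ with marginals $\mu_0$ and $\nu$. Both marginals are tight on $X$, so $\pi\in\M(X\times X)$ and the convergence takes place there. Since $c$ is nonnegative and lower semicontinuous, $\pi(c)\le\epsilon$. So the ball is closed.

By Lemmas \ref{lem_regular} and \ref{lem_exposed}, it remains to show that the ball is regular. Let $h$ and $h_k$ be as in \eqref{def_hk}, put $A:=\bigcup_iA_i$, and let $\theta$ attain the minimum in Lemma \ref{lem_duality} for $h$. We claim that $h_k^\theta\downarrow h^\theta$ pointwise.

Fix $x$. The numbers $h^\theta_k(x)$ decrease to a limit $\ell\ge h^\theta(x)$. Choose $y_k$ with $h_k(y_k)-\theta c(x,y_k)\to\ell$. If $r(y_k,A)$ is bounded away from zero along a subsequence, then $h_k(y_k)-h(y_k)\to0$ along it, and $\ell\le h^\theta(x)$. Otherwise $r(y_k,A)\to0$, and a subsequence of $(y_k)$ converges to some $y\in A\subset X$. For fixed $m$ we have $h_k\le h_m$ when $k\ge m$, and $h_m-\theta c(x,\cdot)$ is upper semicontinuous. Hence $\ell\le h_m(y)-\theta c(x,y)$. Letting $m\to\infty$ gives $\ell\le h^\theta(x)$ again, and the claim follows.

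By Lemma \ref{lem_duality} and dominated convergence,
\[
V(h)\le V(h_k)\le\theta\epsilon+\mu_0(h_k^\theta)\longrightarrow\theta\epsilon+\mu_0(h^\theta)=V(h),
\]
so the ball is regular.

\subsection{Proof of Lemma \ref{lem_tree}}

If $X$ were compact, $\M(X)$ would be compact and hence hereditarily Baire. So $X$ is a noncompact Lindel\"of space. It is therefore not countably compact, which gives the sequence $(x_k)$.

Some closed subset of $\M(X)$ has a nonempty relatively open meager subset. The closure $H$ of the latter in $\M(X)$ is meager in itself, so $H=\bigcup_{n\ge1}H_n$ with each $H_n$ closed and nowhere dense in $H$. We construct relatively open sets $W_s\subset H$ and points $z_s\in W_s$, starting from $W_\emptyset:=H$ and any $z_\emptyset\in H$.

Given $W_s$ and $z_s$, put $n:=|s|+1$. The set $W_s\setminus H_n$ is separable and dense in $W_s$. Let $(z_{sk})_{k\in\N}$ be a dense sequence in it; this gives (i). Since $\M(X)$ is a regular topological space, we can choose a relatively open $W_{sk}$ with $z_{sk}\in W_{sk}\subset W_s$ whose closure in $\M(X)$ misses $H_n$.

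We have $z_t\in W_s$ for all $t\in T_s$. A point of $\M(X)$ in the intersection in (ii) would thus lie in the closure of every $W_{\sigma|n}$. It would belong to $H$ but to no $H_n$, which is impossible.

\subsection{Proof of Lemma \ref{lem_gamma}}

Say that $\lambda\in\M(K)$ is a \emph{cluster point over} a set $T$ of nodes if each neighborhood of $\lambda$ contains $\gamma_t$ for infinitely many $t\in T$. A cluster point over a finite union is a cluster point over one of its members. For the first assertion it suffices to show that no cluster point $\lambda$ over $T_\emptyset$ lies in $\M(X)$. Descending through the tree, we find that one of the following two cases occurs.

In the first case there is a node $s$ such that $\lambda$ is a cluster point over $T_s$ but over no $T_{sk}$. Then it is a cluster point over $\bigcup_{k\ge m}T_{sk}$ for every $m$. Let $R_m$ be the closure in $K$ of $\{x_k:k\ge m\}$. By \eqref{def_gamma}, every $t$ in that union satisfies $\gamma_t(R_m)\ge2^{-|s|-4}$. Since $R_m$ is closed, the same bound holds for $\lambda$. Hence $\lambda(\bigcap_mR_m)>0$. But $\bigcap_mR_m$ does not meet $X$, so $\lambda\notin\M(X)$.

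In the second case there is a branch $\sigma$ such that $\lambda$ is a cluster point over every $T_{\sigma|n}$. Then the sets
\[
\bigl\{(z,\rho)\in\overline{\{z_t:t\in T_{\sigma|n}\}}\times\M(K):\ z+\rho=2\lambda\bigr\}
\]
are nonempty, compact and decreasing in $n$, so they have a common point $(z,\rho)$. By Lemma \ref{lem_tree}(ii), $z\notin\M(X)$. Since $z\le2\lambda$, \eqref{eq_solid} shows that $\lambda\notin\M(X)$.

For the second assertion, note that \eqref{eq_direction} forces $\osc f>0$. With $n=|s|$ we have, for every $k$,
\[
\rho_{sk}(f)-\rho_s(f)=2^{-n-1}\Bigl(\tfrac34\bigl(f(a)-f(a')\bigr)+\tfrac14\bigl(f(x_k)-f(a')\bigr)\Bigr)\ge2^{-n-4}\osc f .
\]
By Lemma \ref{lem_tree}(i) there is a $k$ with $|z_{sk}(f)-z_s(f)|<2^{-n-4}\osc f$. For this $k$ we have $\gamma_{sk}(f)>\gamma_s(f)$.

\subsection{Proof of Corollary \ref{cor_contamination}}

By \eqref{eq_solid}, the set $(1-t)C'+tC$ is the intersection of $\M(X)$ with the compact convex set $(1-t)\overline{C'}+t\overline C$. So it is closed and convex. If $f$ attained its supremum there at $(1-t)\mu'+t\mu$, with $\mu'\in C'$ and $\mu\in C$, then it would attain its supremum on $C$ at $\mu$.

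\subsection{Proof of Lemma \ref{lem_regular}}

Let $f_1\in C_b(X)$ and $\eta_1>0$. We construct a nested sequence $(f_n,\eta_n)$ with $f_n\in C_b(X)$, measures $\mu_n\in\M(X)$, and nonempty compact sets $A_1\subset A_2\subset\cdots\subset X$. Writing $\tau_n:=\eta_n/(4n)$ and $w_n:=\sum_{i\le n}\one_{X\setminus A_i}$, we require that
\begin{equation}\label{eq_induction}
G_{f_n}(\mu_n)\le2^{-n}\tau_n,\qquad\mu_n(w_n)\le6-10\cdot2^{-n},
\end{equation}
and that $\diam S(f_{n+1},\eta_{n+1})\le2^{-n}$. For $n=1$, take any $\mu_1$ satisfying the first inequality and any $A_1$.

Suppose that stage $n$ is complete. By Lemma \ref{lem_small}(ii), choose $g\in C(K)$ with $\norm g\le2^{-n}\tau_n$, and $t>0$, such that
\[
h:=f_n+g+\tau_n\sum_{i\le n}\one_{A_i}=f_n+g+\tau_n(n-w_n)
\]
satisfies $\Lambda_t(h)<2^{-n-1}$. Put $\eta_{n+1}:=\min(\eta_n/2,\,2^{-n}t/12)$, so that $\tau_{n+1}\le\tau_n$, and choose $\mu_{n+1}$ with $G_h(\mu_{n+1})<2^{-n-1}\tau_{n+1}$. Comparing the values of $F(\mu)+\mu(h)$ at $\mu_{n+1}$ and at $\mu_n$ gives
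\[
\tau_n\bigl(\mu_{n+1}(w_n)-\mu_n(w_n)\bigr)\le G_{f_n}(\mu_n)+2\norm g+G_h(\mu_{n+1})\le4\cdot2^{-n}\tau_n .
\]
Choose a compact $A_{n+1}\supset A_n$ with $\mu_{n+1}(X\setminus A_{n+1})\le2^{-n}$. Then $\mu_{n+1}(w_{n+1})\le\mu_n(w_n)+5\cdot2^{-n}$, which gives the second inequality of \eqref{eq_induction} at stage $n+1$.

Let $h_k\downarrow h$ be as in \eqref{def_hk}. Regularity, applied with $f_n+g$ and with each $f_n+g\pm t\varphi_i$ in place of $f$, gives $V(h_k)\to V(h)$ and, by dominated convergence, $\Lambda_t(h_k)\to\Lambda_t(h)$. Moreover $G_{h_k}\le G_h+V(h_k)-V(h)$, because $h_k\ge h$. So for large $k$ the function $f_{n+1}:=h_k$ satisfies
\[
\Lambda_t(f_{n+1})<2^{-n-1},\qquad G_{f_{n+1}}(\mu_{n+1})<2^{-n-1}\tau_{n+1}.
\]
Lemma \ref{lem_small}(i) gives the bound on the diameter, and $\norm{f_{n+1}-f_n}\le(n+1)\tau_n\le\eta_n/2$. This completes the construction.

Let $f\in C_b(X)$ be the limit of the $f_n$, so that $\norm{f-f_1}\le\eta_1$. By \eqref{eq_nested}, all maximizing sequences for $f$ converge in $\M(K)$ to one measure $\lambda$. The sequence $(\mu_n)$ is among them, since $G_f(\mu_n)\le2^{-n}\tau_n+2\eta_n$. For $n\ge m$ we have $m\,\mu_n(X\setminus A_m)\le\mu_n(w_n)\le6$, and so $\lambda(A_m)\ge1-6/m$. Thus $\lambda\in\M(X)$, and $f$ is well posed.

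\subsection{Proof of Lemma \ref{lem_duality}}

Since $c\ge0$ vanishes on the diagonal, $h\le h^\theta\le\sup h$. The sets $\{h^\theta>\alpha\}$ are projections of Borel sets, so $h^\theta$ is $\mu_0$-measurable. Integrating $h(y)\le h^\theta(x)+\theta c(x,y)$ shows that the supremum in the lemma is at most $\theta\epsilon+\mu_0(h^\theta)$ for every $\theta\ge0$.

For $u\ge0$ let $v(u)$ be the supremum of $\nu(h)$ over $B^c_u(\mu_0)$. This function is finite, concave and nondecreasing, so it has a supergradient $\theta\ge0$ at $\epsilon>0$. Every $\pi$ with $P_1\pi=\mu_0$ and $u:=\pi(c)<\infty$ then satisfies
\begin{equation}\label{eq_supergradient}
\int\bigl(h(y)-\theta c(x,y)\bigr)\,d\pi(x,y)\le v(u)-\theta u\le v(\epsilon)-\theta\epsilon .
\end{equation}
Let $\eta>0$. The Jankov-von Neumann Theorem, in the form \cite[Prop.~7.50]{BS}, provides a $\mu_0$-measurable map $J:X\to X$ with $h(Jx)-\theta c(x,Jx)\ge h^\theta(x)-\eta$ for all $x$. Let $J_mx:=Jx$ if $c(x,Jx)\le m$, and $J_mx:=x$ otherwise. Apply \eqref{eq_supergradient} to the image of $\mu_0$ under $x\mapsto(x,J_mx)$. The integrands are uniformly bounded, and for each $x$ we have $J_mx=Jx$ when $m$ is large. Letting $m\to\infty$ gives $\mu_0(h^\theta)-\eta\le v(\epsilon)-\theta\epsilon$. Since $\eta$ was arbitrary, this $\theta$ gives equality.

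\end{document}
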